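# Locally Differentially Private Graph Clustering when One Side Is Silent

Claude

*Autonomous unpublished manuscript*

## Abstract

Private power iteration clusters a graph by repeatedly asking every node for a noisy average over its neighbors. In a graph of users and items, the items cannot be asked. We determine what remains possible under $\epsilon$-edge local differential privacy. In the bipartite stochastic block model with $n$ users, $n$ items, average degree $d$ and bias $\theta$, clustering the users better than chance has a sharp threshold at

$$(e^{\epsilon}+e^{-\epsilon}-2)\,\theta^4d^3=n .$$

Below it, every protocol fails, however many rounds it uses. Above it, an $O(\log n)$-round algorithm succeeds by alternating a private power step with a multiplication by the randomized response matrix. In contrast, one-round protocols need $d=\Omega(\sqrt n)$, and so does any protocol that clusters the items. At the cost of a logarithmic factor in the degree, our algorithm also applies to every well-clustered regular bipartite graph.

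## 1 Introduction

Differential privacy [6] limits what a computation reveals about any single record. Under local differential privacy (LDP) [16], participants enforce this limit themselves, by randomizing whatever they send. For networks the usual notion is edge LDP [18], in which each participant holds an adjacency list and each bit of the list is protected.

The basic edge LDP mechanism is randomized response [20], which flips every bit independently. Hehir, Slavković and Niu [13] proved that spectral clustering of the flipped graph is consistent for block models of degree $\omega(\sqrt n)$. Suppakitpaisarn and Mukherjee [19] proposed an interactive alternative, in which each node computes its own coordinate of a power iteration and adds Laplace noise. Their analysis covers well-clustered graphs of minimum degree $\tilde\Omega(\sqrt n)$. They pay particular attention to bipartite graphs: they make the walk lazy to handle them, and test this on a bipartite stochastic block model.

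Their method needs both sides of a bipartite graph to take part. Often one side consists of products, web pages or diagnoses. These hold no data and answer no queries, and giving someone their adjacency lists would defeat local privacy. If $A$ is the user–item matrix, the users can evaluate $Aw$, but nobody can evaluate $A^\top y$. Randomized response is unaffected by this. So we ask:

> *When one side of the graph is silent, can interaction still beat randomized response, and by exactly how much?*

We know of no earlier treatment of this question. The private power methods of [11, 12] use a trusted curator for both products. Banerjee, Hegde and Massoulié [2] study a bipartite block model under LDP, but they protect whole rows and cluster the items. For the model without privacy, see [8]. Lower bounds against interactive edge LDP protocols, and separations from non-interactive ones, are known for subgraph counting [4, 7].

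### 1.1 Our contributions

Let $c_\epsilon=e^\epsilon+e^{-\epsilon}-2$ and

$$\tau=c_\epsilon\,\theta^4d^3/n .$$

We show that $\tau=1$ is the threshold for clustering the users, for every fixed $\epsilon>0$ and $\theta\in(0,1)$.

For constant $\tau>1$, our algorithm misclassifies an expected fraction of at most $\Phi(-\sqrt{\tau-1})+o(1)$ of the users, where $\Phi$ is the standard normal distribution function (Theorem 3.1). This lowers the required degree from the $\sqrt n$ of randomized response to $n^{1/3}$. A variant needs no random model. On regular bipartite graphs with the spectral gap assumed in [19], degree $\omega(n^{1/3}\log n)$ suffices (Theorem 3.2).

For constant $\tau<1$, no protocol does better than guessing (Theorem 4.1). The bound holds for arbitrary messages and any number of rounds. The same theorem shows that our number of rounds is optimal up to a constant factor. It also shows that the items cannot be clustered when $d=o(\sqrt n)$. Between $n^{1/3}$ and $n^{1/2}$, the users can therefore be clustered almost perfectly through items whose own clusters remain unknown.

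Several ingredients come from earlier work.

- Calibrating noise to the largest coordinate is from [11, 12, 19], and we eliminate the constant vector as in [19].
- Combining a user's true list with other users' randomized responses was introduced for triangle counting in [14].
- The benefit of asymmetric noise for eigenvector estimation is the theme of [3, 5]. Our walk counting follows the method of [9].
- The lower bound uses a coordinatewise information bound in the style of [1], the reduction of a private bit to randomized response [15], and the chain rule behind the symmetric strong data processing inequality [10, 17].

## 2 Preliminaries

### 2.1 Notation

There are $n$ users and $n$ items. The graph is a matrix $A=(a_{ij})\in\{0,1\}^{n\times n}$, and user $i$ holds the row $a_i$. We write $J$ for the all-ones matrix and $\bar A=A-pJ$, where $p$ is a public parameter. For labelings $u,\hat u\in\{\pm1\}^n$, the misclassified fraction is

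$$\mathrm{err}(\hat u,u)=\tfrac12\left(1-|\hat u^\top u|/n\right).$$

*Weak recovery* means $\limsup \mathbb E\,\mathrm{err}<1/2$. Mutual information is denoted by $I$ and relative entropy by $\mathrm{KL}$. Logarithms are natural.

### 2.2 Edge local differential privacy

**Definition 2.1.** A *one-sided protocol* starts from public randomness $\Pi_0$. In each round, every user publishes a message, possibly empty, that depends on the earlier rounds, her row and her private coins. Let $\Pi_r$ be the transcript after $r$ rounds. The server's broadcasts and output are functions of the transcript. The protocol is *$\epsilon$-edge LDP* if changing one entry of $A$ changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

This includes protocols whose per-query budgets sum to $\epsilon$, as in [18, 19].

Relative to its law on the empty graph, $\Pi_r$ has a density of the form

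$$\prod_{i=1}^nF_i(\Pi_r,a_i),\qquad\text{where}\quad e^{-\epsilon}\le \frac{F_i(\Pi_r,a)}{F_i(\Pi_r,a')}\le e^{\epsilon}\ \text{ if }a,a'\text{ differ in one bit.}\tag{1}$$

Here $F_i$ is the product of the conditional likelihood ratios of user $i$'s messages. It satisfies $F_i(\cdot,0)=1$, and it depends on $\Pi_r$ only through $\Pi_{r-1}$ and her last message.

We use two standard $\epsilon$-edge LDP queries.

- The *Laplace query* returns $a_i^\top w+\mathrm{Lap}(\|w\|_\infty/\epsilon)$ for a public vector $w$.
- *Randomized response* flips each bit $a_{ij}$ with probability $1/(1+e^\epsilon)$, obtaining $b_{ij}$. It returns $\hat a_{ij}=((e^\epsilon+1)b_{ij}-1)/(e^\epsilon-1)$, which has mean $a_{ij}$ and variance $1/c_\epsilon$.

### 2.3 Bipartite stochastic block model

The user labels $u\in\{\pm1\}^n$ and item labels $v\in\{\pm1\}^n$ are independent and uniform. Given the labels, the entries of $A$ are independent, and $a_{ij}=1$ with probability

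$$p_{ij}=p(1+\theta u_iv_j),\qquad p=d/n.$$

This is the bipartite model of [19], with random labels in place of fixed cluster sizes.

### 2.4 Assumptions

In statements about the block model, $\epsilon>0$ and $\theta\in(0,1)$ are fixed, the parameters are public, and $n\to\infty$. Constants $C$ may depend on the fixed parameters, but never on $n$, the protocol or its number of rounds. Privacy holds on every input, without assumptions.

## 3 Our algorithm

> **Algorithm 1: One-sided private power iteration**
>
> **Input:** budgets $\epsilon_1+\epsilon_2=\epsilon$, number of iterations $T$, parameter $p$, and a mode, *reuse* or *fresh*.
>
> 1. **[Server]** Draw $w^{(1)}\sim N(0,I_n)$ and broadcast it.
> 2. For $t=1,\dots,T$:
>    - **[User $i$]** Send $y_i^{(t)}=\sum_j(a_{ij}-p)w^{(t)}_j+\mathrm{Lap}\big(T\|w^{(t)}\|_\infty/\epsilon_2\big)$.
>    - **[User $i$]** In reuse mode, send randomized response with budget $\epsilon_1$, only when $t=1$. In fresh mode, send a new randomized response with budget $\epsilon_1/T$.
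>    - **[Server]** Let $\hat A$ be the latest randomized response matrix. Broadcast $w^{(t+1)}=(\hat A-pJ)^\top y^{(t)}$.
> 3. **[Server]** Return $\hat u=\mathrm{sign}(y^{(T)})$.

The next two paragraphs give intuition. The proofs do not rely on them.

**Key contribution 1: Randomized response supplies the missing transpose.** Consider the squared correlation between the iterate and the labels while it is small. A multiplication by the randomized response matrix scales it by about $c_\epsilon\theta^2d^2/n$. This is a loss when $d\ll\sqrt n$, and spectral clustering of $\hat A$ suffers it in both directions. A Laplace step scales it by about $\theta^2d$, because the privacy noise is small compared with a sum over $d$ neighbors. Algorithm 1 takes one step of each kind, and the product of the two factors is $\tau$.

**Key contribution 2: Reusing a single randomized response.** The Laplace steps need only a vanishing share of the budget. Dividing the rest among $T$ randomized responses would cost logarithmic factors, so reuse mode spends it on one. The iterates then depend on the noise they are multiplied by. We show that this dependence is harmless, because the noises in the two directions are almost uncorrelated.

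### 3.1 Properties of our algorithm

**Privacy.** The Laplace queries use $\epsilon_2$ in total and the randomized responses use $\epsilon_1$. By composition, both modes are $\epsilon$-edge LDP.

**Computation time.** An iteration takes $O(n)$ operations per user and $O(n^2)$ at the server.

**Communication cost.** In each iteration, a user downloads $n$ numbers and uploads one. Each randomized response adds $n$ bits.

**Memory consumption.** In fresh mode the server can process rows as they arrive, using $O(n)$ words. In reuse mode it stores $n^2$ bits, or $O(n)$ words if users resend the same bits in each round.

**Precision.** The following theorem is proved in Appendices A and B.

**Theorem 3.1.** *In the block model, suppose $\tau\to\tau_*\in(1,\infty)$. Run Algorithm 1 in reuse mode with $\epsilon_2=\epsilon/\log n$ and $T=\lceil2\log n/\log\tau_*\rceil$. Then*

$$\mathbb E\,\mathrm{err}(\hat u,u)\le\Phi\big(-\sqrt{\tau_*-1}\big)+o(1).$$

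Users can lower $d$ by discarding their edges independently, which preserves both privacy and the model. Hence weak recovery is possible whenever $\liminf\tau>1$, and error $o(1)$ is possible whenever $d=\omega(n^{1/3})$.

For arbitrary graphs we prove the following in Appendix C.

**Theorem 3.2.** *Let $A$ be arbitrary and $\epsilon\le1$. Suppose that the two largest singular values of $\bar A\neq0$ satisfy $s_2\le s_1/g$ with $g\in(1,2]$, and that every column of $\bar A$ has squared norm at most $D$. Let $f$ be the top left singular vector. Run fresh mode with $\epsilon_1=\epsilon_2=\epsilon/2$ and $T=\lceil2\log n/\log g\rceil$. Put*

$$b=T/\epsilon,\qquad \rho=b\sqrt{n(D+b^2\log n)}\,/\,s_1^2 .$$

*With probability at least $0.9$, we have $\sin\angle(y^{(T)},f)\le C(\sqrt T\rho+1/n)$, where $C$ is absolute.*

To compare with [19], take a $d$-regular bipartite graph with random walk matrix $B$, and set $p=d/n$. Then $s_1=d\lambda_2(B)$ and $s_2=d\lambda_3(B)$. We may take $D=d$, and $f$ is proportional to the user half of the second eigenvector of $B$.

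The gap assumption of [19] is $\lambda_3(B)+1\le(\lambda_2(B)+1)/g$. It implies $s_2\le s_1/g$ and $s_1\ge(g-1)d$. For fixed $\epsilon$ and $g$, the bound is therefore $o(1)$ once $d=\omega(n^{1/3}\log n)$. For any fixed $\gamma>0$, the output then agrees with spectral clustering, up to a global sign, on all but $o(n)$ of the users with $|f_i|\ge\gamma/\sqrt n$.

## 4 Lower bound results

**Theorem 4.1.** *Fix $\delta>0$, and let $\log^2n\le d\le\sqrt n$. For all large $n$, every $r$-round one-sided $\epsilon$-edge LDP protocol satisfies*

$$I(u;\Pi_r)\le Cd^2\sum_{t=0}^{r-1}\big((1+\delta)\tau\big)^t\qquad\text{and}\qquad I(v;\Pi_r)\le Cd^2 .$$

The proof, in Appendix D, shows that every protocol is subject to the two factors described in Section 3. Information about the items is bounded by information about the users, and conversely. Together these bounds give $I(v;\Pi_r)\le(1+\delta)\tau\,I(v;\Pi_{r-1})+C\tau d$.

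**Corollary 4.2.** *In the same range of $d$, the following hold for one-sided $\epsilon$-edge LDP protocols.*

1. *If $\limsup\tau<1$, then $\mathbb E\,\mathrm{err}(\hat u,u)\ge\frac12-O(n^{-1/6})$, for any number of rounds.*
2. *For fixed $r$, weak recovery of $u$ in $r$ rounds requires $d=\Omega(n^{r/(3r-1)})$. In particular, one round requires $d=\Omega(\sqrt n)$.*
3. *If $\tau\to\tau_*\in(1,\infty)$, weak recovery of $u$ requires at least $(\frac13-o(1))\log n/\log\tau_*$ rounds.*
4. *Weak recovery of $v$ requires $d=\Omega(\sqrt n)$, for any number of rounds.*

*Proof.* If $\hat u$ were independent of $u$, the sub-Gaussian bound would give $\mathbb E\exp((\hat u^\top u)^2/4n)\le\sqrt2$. The Donsker–Varadhan inequality therefore gives

$$\mathbb E(\hat u^\top u/n)^2\le(4I(u;\Pi_r)+2)/n.$$

So weak recovery requires $\Omega(n)$ information, and the same holds for $v$. Now substitute Theorem 4.1, taking $\delta$ small in parts 1 and 3. ∎

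## 5 Conclusion and future work

Randomized response and private power iteration have been studied as competing methods. When one side of the graph is silent, the first needs degree $\sqrt n$ and the second cannot be run. Their composition reaches the exact limit of all private protocols in this setting.

We have not settled the critical case $\tau=1$. We also do not claim that the error in Theorem 3.1 is optimal, or that the exponents in Corollary 4.2(2) are tight for $r\ge2$. Sides of very different sizes, more than two clusters, and an experimental evaluation are left for future work.

## A Moments of the noise matrix

Appendices A and B use the setting of Theorem 3.1, so $d=\Theta(n^{1/3})$ and $T=O(\log n)$. We condition on labels with $|\sum_iu_i|,|\sum_jv_j|\le n^{2/3}$. These have total probability $1-o(1)$, and all estimates below are uniform over them.

Vectors are indexed by all $2n$ nodes, and a vector on one side is extended by zeros. We write $\langle z,z'\rangle=\frac1n\sum_xz_xz'_x$.

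Define a $2n\times2n$ matrix $X$ that vanishes within each side. For a user $i$ and an item $j$, let

$$X_{ij}=\frac{a_{ij}-p_{ij}}{\sqrt d},\qquad X_{ji}=\sqrt{\frac{c_{\epsilon_1}}{n}}\,(\hat a_{ij}-p_{ij}).$$

The pairs $(X_{ij},X_{ji})$ are independent and centered. The variances $S_{xy}=\mathbb EX_{xy}^2$ are $S_{ij}=(1+\theta u_iv_j)(1-p_{ij})/n$ and $S_{ji}=(1+O(p))/n$. Also, $\mathbb E|X_{ij}X_{ji}|=O(p/\sqrt{dn})=O(n^{-4/3})$.

Put $\eta=C_0n^{-1/6}$ for a large constant $C_0$. Then

$$|X_{xy}|\le\eta,\qquad \mathbb E|X_{xy}X_{yx}|\le\eta^2S_{xy},\qquad S_{xy}\le\frac Cn,\qquad\sum_yS_{xy}=1+O(n^{-1/3}).\tag{2}$$

The matrix $X^\top$ has the same properties.

**Lemma A.1.** *Fix an even $q$. Let $1\le k\le2T$, and let $z,z'$ be deterministic with entries in $[-1,1]$. For large $n$:*

*(a) $\mathbb E(X^kz)_x^q\le C_qk^{9q}$ for every node $x$, and likewise for $X^\top$.*

*(b) $\mathbb E\langle z',X^kz\rangle^q\le C_qk^{27q}n^{-q/3}$.*

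*(c) For fixed $K$, the variables $(X^2u)_i,(X^4u)_i,\dots,(X^{2K}u)_i$ converge in law to independent standard Gaussians, uniformly in the user $i$.*

*Proof.* Each moment expands into a sum over tuples of $q$ walks of prescribed positive lengths, with total length $L=O(\log n)$. The following counting holds for any fixed $q$, even or odd.

A tuple contributes only if every edge it uses is crossed at least twice. Let $(V,E)$ be the simple graph that it traverses. Let $m$ be the number of components of this graph and $\xi=|E|-|V|+m$ its cycle rank.

An edge crossed $l$ times has *defect* $l-2$ if all crossings have the same direction, and defect $l$ otherwise. Let $\Delta$ be the total defect. By (2), an edge first crossed from $x$ to $y$ contributes a factor of absolute value at most $S_{xy}\eta^{\text{defect}}$.

Read the walks one after another, and number the vertices in order of appearance. Call the resulting sequence of numbers the *shape* of the tuple.

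*Weight of a shape.* The steps that reach a new vertex form a forest with $m'\le q$ trees, rooted at starting points of walks. There are $\xi+m'-m$ other edges, and for each of them we use $S_{xy}\le C/n$. Summing over the non-root vertices, in reverse order of appearance, gives at most $(1+O(n^{-1/3}))^L\le2$. Summing over the roots gives at most $(2n)^{m'}$. Since $C/n\le\eta^2$, the total absolute weight of a shape is at most

$$C_q\,n^m\eta^{2\xi+\Delta}.\tag{3}$$

If all walks start at one prescribed node, the factor $n^m$ is absent.

*Number of shapes.* The walks use at most $|E|+\Delta/2$ directed arcs. Call an arc $x\to y$ *plain* if it was the first departure from $x$ and $y$ was new at that time.

At least $|V|-q$ arcs are first departures, and at least $|V|-q$ arcs reach a new vertex. So at most $2(\xi+q)+\Delta$ arcs are not plain. By the definition of defect, at most $4(\xi+q)+3\Delta$ steps use these arcs.

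The shape is determined by its $q$ starting points and by the times and destinations of these steps. Indeed, every other step repeats the first departure from the current vertex if there has been one, and goes to a new vertex otherwise. There are at most $2L$ vertices. Hence the number of shapes with $\xi+\Delta=\beta$ is at most

$$(2L)^{9(\beta+q)}.\tag{4}$$

(a) Sum $C_q(2L)^{9(\beta+q)}\eta^\beta$ over $\beta\ge0$, using $L=qk$ and $(2L)^9\eta\le1/2$.

(b) Suppose that $m_1$ components contain exactly one walk. A single walk crosses a bridge in alternating directions. So each of these components has a cycle or an edge crossed both ways, which gives $2\xi+\Delta\ge2m_1$.

Moreover, $m\le m_1+(q-m_1)/2$, so $n^{m-q}\le\eta^{2(q-m_1)}$. After the normalization by $n^{-q}$, the weight (3) is therefore at most $C_q\eta^{\max(2q,\beta)}$. Summing against (4) gives $C_q(2L)^{27q}\eta^{2q}$.

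(c) In a fixed joint moment, the shapes with $\beta\ge1$ contribute $o(1)$. If $\beta=0$, the graph is a tree and every edge is crossed exactly twice, away from $i$. The walks then form identical pairs, and different pairs meet only at $i$.

Each such pairing contributes $1+o(1)$. This follows from the row sums in (2), because the endpoint signs square to one and labelings with a repeated vertex contribute $O(1/n)$. Thus the moment converges to the number of pairings of walks of equal length. By Wick's formula, these are the moments of independent standard Gaussians. ∎

## B Precision on the block model

We prove Theorem 3.1.

**The recursion.** The Laplace scale is homogeneous in the iterate, so we may rescale the iterates by positive constants. Divide each user step by $\sqrt d$, and multiply each server step by $\sqrt{c_{\epsilon_1}/n}$. Let $z_0,z_1,\dots,z_N$, with $N=2T-1$, be the rescaled sequence $w^{(1)},y^{(1)},w^{(2)},\dots,y^{(T)}$.

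Put $\alpha=\theta\sqrt d=\Theta(n^{1/6})$ and $\lambda=\theta^2\sqrt{c_{\epsilon_1}d^3/n}$, so that $\lambda\to\sqrt{\tau_*}>1$. Define:

| | $\chi_t$ | $\Gamma_t$ | $\gamma_t$ |
|---|---|---|---|
| $t=2k$ | $v$ | $\lambda^k$ | $0$ |
| $t=2k+1$ | $u$ | $\alpha\lambda^k$ | $T\Vert z_{t-1}\Vert_\infty/(\epsilon_2\sqrt d)$ |

Note that $\lambda^{t/2}\le\Gamma_t\le\alpha\lambda^{t/2}$.

Let $\zeta_0=w^{(1)}$. For odd $t$, let $\zeta_t$ be the vector of standard Laplace variables used in step $t$. For even $t>0$, let $\zeta_t=0$. These vectors are independent of $X$.

Set $\sigma_t=\langle\chi_t,z_t\rangle/\Gamma_t$. Since $p_{ij}-p=\theta pu_iv_j$, we have $z_t=Xz_{t-1}+\Gamma_t\sigma_{t-1}\chi_t+\gamma_t\zeta_t$. Therefore

$$z_t=X^t\zeta_0+\sum_{r=1}^tX^{t-r}\big(\Gamma_r\sigma_{r-1}\chi_r+\gamma_r\zeta_r\big).\tag{5}$$

**A good event.** In this appendix, $\delta=1/100$. With probability $1-o(1)$, the following hold for all $k,t\le N$ and $\chi,\chi'\in\{u,v\}$:

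$$\|X^k\chi\|_\infty,\ \|X^k\zeta_t\|_\infty\le n^\delta,\tag{6}$$

$$|\langle\chi',X^k\chi\rangle|\le n^{-1/3+\delta}\quad(k\ge1),\tag{7}$$

$$|\langle\chi,X^k\zeta_t\rangle|\le n^{-1/2+\delta}.\tag{8}$$

For (6) and (7), condition on the $\zeta_t$, whose entries are at most $\log^2n$ in absolute value with probability $1-o(1)$. Then apply Lemma A.1 with a large fixed $q$, Markov's inequality and a union bound.

For (8), the second moment is at most $2n^{-2}\,\mathbb E\|(X^\top)^k\chi\|_2^2\le(\log n)^{O(1)}/n$. There are only $O(T^2)$ events, so Chebyshev's inequality suffices.

From now on we work on this event. Define

$$\Xi_t=\sum_{r=0}^t\Gamma_r^{-1}\langle\chi_r,X^r\zeta_0\rangle,\qquad M_t=1+n^{-1/2}\alpha\lambda^{t/2}.$$

By (8), $|\Xi_t|\le Cn^{-1/2+\delta}$. The sequence $M_t$ is increasing, and $M_t\le2\Gamma_t$.

**Lemma B.1.** *For all $t\le N$, we have $\|z_t\|_\infty\le n^{3\delta}M_t$ and $|\sigma_t-\Xi_t|\le t\,n^{-2/3+6\delta}$.*

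*Proof.* Both claims hold at $t=0$. Suppose that they hold before time $t$. Then, for $1\le r\le t$,

$$|\sigma_{r-1}|\le Cn^{-1/2+\delta},\qquad\gamma_r\le n^{-1/6+4\delta}M_t.\tag{9}$$

By (5) and (6), $\|z_t\|_\infty\le n^\delta(1+CTn^\delta M_t)\le n^{3\delta}M_t$.

Next, take the inner product of (5) with $\chi_t/\Gamma_t$:

$$(\sigma_t-\Xi_t)-(\sigma_{t-1}-\Xi_{t-1})=\sum_{r=1}^{t-1}\frac{\Gamma_r\sigma_{r-1}}{\Gamma_t}\langle\chi_t,X^{t-r}\chi_r\rangle+\sum_{r=1}^t\frac{\gamma_r}{\Gamma_t}\langle\chi_t,X^{t-r}\zeta_r\rangle .$$

We have $\Gamma_r/\Gamma_t\le\alpha$. By (7)–(9), the two sums are $O(Tn^{-2/3+2\delta})$ and $O(Tn^{-2/3+5\delta})$. This completes the induction. ∎

**The signal is not too small.** Write $\Xi=\Xi_N=\langle\ell,\zeta_0\rangle$, where $\ell=\sum_{r\le N}\Gamma_r^{-1}(X^\top)^r\chi_r$ is supported on the items.

Fix any $X$ that satisfies (7). Then $\langle\ell,v\rangle=1+o(1)$. Over the choice of $\zeta_0$, the variable $\Xi$ is a centered Gaussian with variance $\|\ell\|_2^2/n^2\ge\langle\ell,v\rangle^2/n$. So, losing probability $o(1)$, we may also assume that $|\Xi|\ge n^{-1/2-\delta}$.

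**The final iterate.** Our choice of $T$ gives $\lambda^T=n^{1+o(1)}$. Hence $\Gamma_N\ge n$ and $M_N\le Cn^{-1/2}\Gamma_N$. Divide (5), at $t=N$, by $\Gamma_N\Xi$. We bound the terms in the maximum norm using (6) and (9).

- The initial term is at most $n^{-1/2+2\delta}$.
- The Laplace terms total $O(Tn^{-1/6+6\delta})$.
- The terms with even $r$ have $\Gamma_r/\Gamma_N\le1/\alpha$, and total $O(Tn^{-1/6+3\delta})$.

The remaining terms have $r=N-2k$ and equal $\lambda^{-k}(\sigma_{r-1}/\Xi)X^{2k}u$. By Lemma B.1 and (8),

$$\lambda^{-k}|\sigma_{r-1}-\Xi|\le Nn^{-2/3+6\delta}+C\lambda^{-N/2}n^{-1/2+\delta}.$$

Replacing every ratio $\sigma_{r-1}/\Xi$ by $1$ therefore costs $O(T^2n^{-1/6+8\delta})=o(1)$. We conclude that, with probability $1-o(1)$,

$$\Big\|\frac{z_N}{\Gamma_N\Xi}-u-\sum_{k=1}^{T-1}\lambda^{-k}X^{2k}u\Big\|_\infty=o(1).$$

Fix a user $i$. By Lemma A.1(a), the terms with $k>K$ contribute at most $C\sum_{k>K}k^9\lambda^{-k}$ in $L^2$ to coordinate $i$. This tends to zero as $K\to\infty$, uniformly in large $n$.

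By Lemma A.1(c), coordinate $i$ of the sum thus converges to a centered Gaussian with variance $\sum_{k\ge1}\tau_*^{-k}=1/(\tau_*-1)$. It follows that

$$\Pr[\hat u_i\ne\mathrm{sign}(\Xi)\,u_i]\to\Phi(-\sqrt{\tau_*-1}),$$

uniformly in $i$. Averaging over $i$ proves Theorem 3.1. ∎

## C Precision on general graphs

We prove Theorem 3.2. All constants in this appendix are absolute. We may assume that $T\rho^2$ is below a small constant, since otherwise the claim is trivial.

Let $G=\bar A\bar A^\top/s_1^2$ and $y_t=y^{(t)}/s_1^{2(t-1)}$. The entries of each fresh matrix $\hat A-A$ are independent, centered and bounded by $Cb$. They are also independent of $y^{(t)}$. By Cauchy–Schwarz and Hoeffding's inequality,

$$\mathbb E\big[\|w^{(t+1)}\|_\infty^2\mid y^{(t)}\big]\le C(D+b^2\log n)\|y^{(t)}\|_2^2 .$$

Consequently $y_{t+1}=Gy_t+\xi_t$, where the $\xi_t$ are martingale differences with

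$$\mathrm{Cov}(\xi_t\mid y_1,\dots,y_t)\preceq C\|y_t\|_2^2\Big(\frac{b^2}{s_1^2}G+\frac{\rho^2}{n}I_n\Big).\tag{10}$$

Since $\|\bar A\|_F^2\le nD$, the right side has trace at most $C\rho^2\|y_t\|_2^2$. Hence $\mathbb E\|y_t\|_2^2\le C\,\mathbb E\|y_1\|_2^2$ for all $t\le T$.

Now $\mathbb E\|y_1\|_2^2\le\|\bar A\|_F^2+Cnb^2\log n$, and the definition of $\rho$ gives $b^2\log n\le\rho s_1^2$. Using $\|\bar A\|_F^2\le n\min(D,s_1^2)$, we obtain

$$\mathbb E\|y_t\|_2^2\le C\min\{s_1^4\rho^2/b^2,\ ns_1^2\}.\tag{11}$$

*The component along $f$.* Combining (10) and (11) gives $\mathbb E(f^\top\xi_t)^2\le C\rho^2s_1^2$. The first Laplace step contributes a second moment of at most $Cb^2\log n\le C\rho s_1^2$ along $f$.

Thus $f^\top y_t$ equals $f^\top\bar Aw^{(1)}\sim N(0,s_1^2)$ plus a remainder with second moment at most $C(\rho+T\rho^2)s_1^2$. It follows that $\mathbb E(f^\top y_t)^2\le Cs_1^2$, and that $|f^\top y_T|\ge s_1/100$ with probability at least $0.95$.

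*The orthogonal component.* Let $\omega_t$ be its expected squared norm. By (10) and the gap assumption,

$$\omega_{t+1}\le(g^{-4}+C\rho^2)\,\omega_t+C\rho^2s_1^2 .$$

Since $\omega_1\le Cns_1^2$ and $g^{-T}\le n^{-2}$, we get $\omega_T\le Cs_1^2(n^{-2}+T\rho^2)$. Markov's inequality, with failure probability $0.05$, completes the proof. ∎

## D Information in an arbitrary protocol

We prove Theorem 4.1. Let $K_r=I(v;\Pi_r)$, so that $K_0=0$. Fix $r\ge1$ and write $\Pi=\Pi_r$.

For a user $i$ and an item $j$, let $\mathbb P^0_{ij}$ and $\mathbb P^1_{ij}$ be the laws obtained by *overwriting* $a_{ij}$ with $0$ or $1$ before running the protocol. The labels remain uniform and independent under both laws. The unmodified law is $\mathbb P$.

Let $F^0$ and $F^1$ be the values of $F_i(\Pi,a_i)$ with bit $j$ set to $0$ and $1$. Define

$$R_{ij}=F^1/F^0\in[e^{-\epsilon},e^\epsilon],\qquad\psi_{ij}=\mathbb E^0_{ij}\big[u_i(R_{ij}-1)\mid\Pi,v\big].$$

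Consider the joint law of the labels, the other entries of $A$, and $\Pi$. Relative to $\mathbb P^0_{ij}$, its density is $R_{ij}$ under $\mathbb P^1_{ij}$. Under $\mathbb P$, its density is $1+p_{ij}(R_{ij}-1)=1+O(p)$.

### D.1 Information about the items

**Lemma D.1.** $\displaystyle K_r\le(1+O(p))\,\frac{\theta^2p^2}{2}\sum_{i,j}\mathbb E^0_{ij}\psi_{ij}^2 .$

*Proof.* The coordinates of $v$ are independent, so $K_r\le\sum_jI(v_j;\Pi\mid v_{-j})$. Fix $j$.

Given $v$, the pairs $(u_i,a_i)$ are independent. Write $\mathbb E_v$ for the average over such a pair with the transcript held fixed. By (1), the density of $\Pi$ given $v$ is $\prod_if_i$, where

$$f_i=\mathbb E_v\big[F^0+p(1+\theta u_iv_j)(F^1-F^0)\big].$$

Let $f_i'=\mathbb E_v[F^0+p(F^1-F^0)]$, which does not depend on $v_j$. Replacing $f_i$ by $f_i'$ amounts to redrawing $a_{ij}$ as an independent Bernoulli($p$) bit. So both $\prod_if_i'$ and $f_i'\prod_{l\ne i}f_l$ are probability densities.

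Put $Y_i=f_i'/f_i-1$. The first density gives

$$I(v_j;\Pi\mid v_{-j})\le-\sum_i\mathbb E\log(1+Y_i),$$

and the second gives $\mathbb EY_i=0$.

We have $\psi_{ij}=\mathbb E_v[u_i(F^1-F^0)]/\mathbb E_vF^0$, so $Y_i=-(1+O(p))\,\theta pv_j\psi_{ij}$. In particular $Y_i=O(p)$, and hence $-\mathbb E\log(1+Y_i)\le(\frac12+O(p))\,\mathbb EY_i^2$. Changing the measure to $\mathbb P^0_{ij}$ costs another factor of $1+O(p)$. ∎

Since $\psi_{ij}$ is bounded, this already proves $I(v;\Pi_r)\le Cd^2$.

### D.2 One additional bit

The ratio $R_{ij}$ can depend on the whole of user $i$'s row. So $\psi_{ij}$ need not be small just because the transcript says little about $u_i$. We handle this by revealing one more bit in the analysis.

Fix $\epsilon'>\epsilon$. Under $\mathbb P^0_{ij}$, draw $Z\in\{e^{-\epsilon'},e^{\epsilon'}\}$ so that its conditional mean, given everything else, is $R_{ij}$. Under $\mathbb P^1_{ij}$, multiply the conditional probability of each value $z$ by $z/R_{ij}$.

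Under both laws, each value has conditional probability bounded below by a positive constant. The density of the extended $\mathbb P^1_{ij}$ relative to the extended $\mathbb P^0_{ij}$ is now $Z$. Hence we may define

$$x_{ij}=\mathbb E^0_{ij}[u_i\mid\Pi,Z,v]=\mathbb E^1_{ij}[u_i\mid\Pi,Z,v].$$

**Lemma D.2.** *For all $i$ and $j$,*

$$\mathbb E^0_{ij}\psi_{ij}^2\le c_{\epsilon'}\,\mathbb E^1_{ij}x_{ij}^2\qquad\text{and}\qquad\mathbb E\big[\mathbb E[u_i\mid\Pi,v]^2\big]\le C\big(\mathbb E^1_{ij}x_{ij}^2+p^2\big).$$

*Proof.* We have $\psi_{ij}=\mathbb E^0_{ij}[x_{ij}(Z-1)\mid\Pi,v]$. Both values of $Z$ satisfy $(Z-1)^2=c_{\epsilon'}Z$. By Jensen's inequality,

$$\mathbb E^0_{ij}\psi_{ij}^2\le c_{\epsilon'}\,\mathbb E^0_{ij}[x_{ij}^2Z]=c_{\epsilon'}\,\mathbb E^1_{ij}x_{ij}^2 .$$

For the second bound, note that $\mathbb E[u_i\mid\Pi,v]=\mathbb E^0_{ij}[x_{ij}\mid\Pi,v]+O(p)$. Apply Jensen's inequality again, and use that the densities between the three laws are bounded. ∎

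### D.3 Information about the users

For $|y|\le1$, let

$$\phi(y)=(1+y)\log(1+y)-y\ge0,\qquad h(y)=\frac{\phi(y)+\phi(-y)}2=\sum_{l\ge1}\frac{y^{2l}}{2l(2l-1)}.$$

The function $h(y)$ is the relative entropy of a sign with mean $y$ from a uniform sign. The series shows that $y^2/2\le h(y)\le y^2$ and $h(\theta y)\le\theta^2h(y)$.

Put $\mu_k=\mathbb E[v_k\mid\Pi_{r-1},v_{<k}]$. By the chain rule,

$$\sum_k\mathbb E\,h(\mu_k)=K_{r-1}.\tag{12}$$

**Lemma D.3.** *For every fixed $\delta>0$ and all large $n$,*

$$\frac1{2n^2}\sum_{i,j}\mathbb E^1_{ij}x_{ij}^2\le(1+\delta)\,\theta^2pK_{r-1}+Cpd .$$

*Proof.* In Steps 1–3 we fix $i$ and $j$. Write $P=\mathbb P^1_{ij}$, and let $E$ denote its expectation. Put $s=u_i$, $a=(a_{ik})_{k\ne j}$ and $p_k=p_{ik}$. In these steps, $a_k$ denotes the bit $a_{ik}$.

*Step 1: A reference law.* Let $W$ consist of $\Pi_{r-1}$, user $i$'s last message, and $Z$. By (1), the other users' last messages do not affect the posterior of $s$ given $(W,v)$. So $x_{ij}=E[s\mid W,v]$.

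The density of $W$ given $(s,v,a)$ factors as $F(W,a)H(\Pi_{r-1},v)$. Here $F$ is $F^1$ times the conditional probability of $Z$, and $H=\prod_{l\ne i}\mathbb E_vF_l(\Pi_{r-1},\cdot)$. Changing one bit of $a$ changes $F$ by at most a constant factor.

Let $Q$ be the law in which $a$ is replaced by Bernoulli($p$) bits independent of the labels, with the same channel to $W$. Under $Q$, the sign $s$ is uniform and independent of $(v,W)$. Therefore

$$\tfrac12Ex_{ij}^2\le E\,h(x_{ij})\le\mathrm{KL}(P_{s,v,W}\,\|\,Q_{s,v,W}).\tag{13}$$

*Step 2: One coordinate at a time.* For $k\ne j$, let $\mathcal F_k$ be generated by $(s,v_{<k},a_{>k},W)$.

Given $(s,v,a_{>k},W)$, the odds of $a_k=1$ under $P$ are $\rho_kp_k/(1-p_k)$. Here $\rho_k$ is the ratio of the averages of $F$ over $a_{<k}$, with $a_k=1$ and with $a_k=0$. The prior law of $a_{<k}$ involves only $s$ and $v_{<k}$, so $\rho_k$ is $\mathcal F_k$-measurable.

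Similarly, the odds under $Q$ are $\rho_k'p/(1-p)$, with $\rho_k'$ also $\mathcal F_k$-measurable. Both ratios lie in $[1/C,C]$.

Let $t_k=\log(\rho_k'/\rho_k)$. By Bayes' rule,

$$\begin{aligned}\log\frac{dP_{s,v,W}}{dQ_{s,v,W}}&=\log\frac{P(a\mid s,v)}{P(a\mid s,v,W)}-\log\frac{Q(a)}{Q(a\mid s,v,W)}\\&=\sum_{k\ne j}\Big[a_kt_k+\log\big(1+p_k(\rho_k-1)\big)-\log\big(1+p(\rho_k'-1)\big)\Big].\end{aligned}$$

The formula for the odds also gives

$$E[a_k\mid s,v,a_{>k},W]=(1+O(p))\,p_k\rho_k.\tag{14}$$

Let $\nu_k=E[v_k\mid\mathcal F_k]$ and $y_k=\theta s\nu_k$. Then $E[p_k\mid\mathcal F_k]=p(1+y_k)$ and $Ep_k=p$. Up to $O(p^2)$, the expectation of the $k$th summand is therefore

$$p\,E\big[\rho_k\big((1+y_k)(1+t_k)-e^{t_k}\big)\big]\le p\,E\big[\rho_k(1+y_k)\log(1+y_k)\big].$$

The inequality follows by maximizing over $t_k$.

Averaging (14) gives $E[\rho_k\mid s,v]=1+O(p)$. Hence $E[\rho_ky_k]=\theta E[\rho_ksv_k]=O(p)$. Together with (13) and $np^2=pd$, this yields

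$$\tfrac12Ex_{ij}^2\le p\sum_{k\ne j}E\big[\rho_k\,\phi(\theta s\nu_k)\big]+Cpd.\tag{15}$$

*Step 3: Replacing $\nu_k$ by $\mu_k$.* The variable $\mu_k$ is $\mathcal F_k$-measurable. By Jensen's inequality, Pinsker's inequality and the chain rule,

$$\sum_{k\ne j}E(\nu_k-\mu_k)^2\le\sum_kE\big(E[v_k\mid s,a,W,v_{<k}]-\mu_k\big)^2\le2E\log\frac{P(v\mid s,a,W)}{\mathbb P(v\mid\Pi_{r-1})}.$$

As functions of $v$, the two posteriors are proportional to $P(a\mid s,v)\,H$ and to $\mathbb E_vF_i(\Pi_{r-1},\cdot)\,H$.

Let $|a|$ be the number of ones in $a$. As $v$ varies, $\log P(a\mid s,v)$ varies by at most $C(|a|+d)$. By (1), $F_i$ lies between $e^{-\epsilon l}$ and $e^{\epsilon l}$ on a row with $l$ ones. So $\mathbb E_vF_i$ lies between $e^{-Cd}$ and $e^{Cd}$.

The logarithm of the ratio of the posteriors is thus at most $C(|a|+d)$, and

$$\sum_{k\ne j}E(\nu_k-\mu_k)^2\le Cd.\tag{16}$$

On $[-\theta,\theta]$ we have $\phi''\le C$ and $(\phi')^2\le C\phi$. Taylor's theorem then gives

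$$\phi(y)\le(1+\delta)\phi(y')+C(y-y')^2$$

for $y,y'$ in this interval.

Apply this to (15), and use (16). Then use (14) to replace $\rho_k$ by $a_{ik}/p_{ik}$. Finally, return to the unmodified law using $d\mathbb P^1_{ij}/d\mathbb P=a_{ij}/p_{ij}$. For large $n$ we obtain

$$\tfrac12\mathbb E^1_{ij}x_{ij}^2\le(1+\delta)^2p\sum_{k\ne j}\mathbb E\Big[\frac{a_{ij}a_{ik}}{p_{ij}p_{ik}}\,\phi(\theta u_i\mu_k)\Big]+Cpd.\tag{17}$$

*Step 4: Averaging.* The weights in (17) depend only on the graph and its labels, and $\mu_k$ does not depend on $i$ or $j$.

Since $d\ge\log^2n$, Chernoff's bound shows that, with probability $1-n^{-\omega(1)}$,

$$\sum_j\frac{a_{ij}}{p_{ij}}\le(1+\delta)n\qquad\text{and}\qquad\sum_{i:\,u_i=\pm1}\frac{a_{ik}}{p_{ik}}\le(1+\delta)\frac n2,$$

for all $i$, all $k$ and each choice of sign. The summands in (17) are polynomially bounded, so the complementary event contributes $n^{-\omega(1)}$. Since $\phi\ge0$, for each $k$ we get

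$$\sum_i\sum_{j\ne k}\mathbb E\Big[\frac{a_{ij}a_{ik}}{p_{ij}p_{ik}}\,\phi(\theta u_i\mu_k)\Big]\le(1+\delta)^2n^2\,\mathbb E\,h(\theta\mu_k)+n^{-\omega(1)}.$$

Sum over $k$, using $h(\theta\mu_k)\le\theta^2h(\mu_k)$ and (12). This proves the lemma with $(1+\delta)^4$ in place of $1+\delta$, which suffices because $\delta$ is arbitrary. ∎

### D.4 Proof of Theorem 4.1

Choose $\epsilon'$ close enough to $\epsilon$, and apply Lemma D.3 with a sufficiently small parameter. Recall that $\tau=c_\epsilon\theta^4n^2p^3$. For large $n$, Lemmas D.1–D.3 give

$$K_r\le(1+\delta)\,\tau K_{r-1}+C\tau d\qquad\text{for every }r\ge1 .$$

Since $K_0=0$, it follows that $K_{r-1}\le Cd\sum_{t=1}^{r-1}((1+\delta)\tau)^t$.

By (1), the user labels are independent given $(\Pi_r,v)$. Average the second bound of Lemma D.2 over $j$, and apply Lemma D.3:

$$I(u;\Pi_r)\le I(u;\Pi_r,v)=\sum_i\mathbb E\,h\big(\mathbb E[u_i\mid\Pi_r,v]\big)\le Cd\,(K_{r-1}+d)\le Cd^2\sum_{t=0}^{r-1}\big((1+\delta)\tau\big)^t .$$

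The bound on $I(v;\Pi_r)$ was proved after Lemma D.1. ∎
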